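# A SHORT CONVERGENCE PROOF FOR THE LEVENBERG-MARQUARDT METHOD IN GAUSSIAN PHASE RETRIEVAL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ma, Liu and Wen proposed a modified Levenberg-Marquardt (LM) method for recovering $x\in\mathbb C^n$ from $m\ge c_0n\log n$ noiseless complex Gaussian intensity measurements. Their main theorem states that, with high probability, the method with exactly solved subproblems converges linearly, and eventually quadratically, from any point within distance $\|x\|/8$ of the solution set. We give a short, self-contained proof. It consists of one elementary concentration lemma and of testing the LM equation against two vectors. The quadratic estimate is obtained as stated for all $x\ne0$, and the linear estimate as stated for $\|x\|\ge1$. The stated linear factor is not scale invariant, and we show that it is false for small $\|x\|$; its correctly rescaled form is proved for all $x\neq0$. In the same setting, the proof gives linear convergence for every bounded sequence of nonnegative regularization parameters, which answers a question of Ma, Liu and Wen.

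**Key words.** Non-convex optimization, phase retrieval, Levenberg-Marquardt method, Gauss-Newton method, quadratic convergence

**AMS subject classification.** 49N45, 65K05, 90C26, 90C30

## 1. Introduction.

Phase retrieval asks for a vector $x\in\mathbb C^n$, up to a global phase, given sampling vectors $a_r\in\mathbb C^n$ and the intensities

$$y_r=|a_r^*x|^2,\qquad r=1,2,\dots,m. \tag{1.1}$$

Its applications in crystallography and optical imaging are surveyed in [11]. A standard approach is to solve the nonlinear least squares problem

$$\min_{z\in\mathbb C^n}\ f(z)=\frac1{2m}\sum_{r=1}^m\left(|a_r^*z|^2-y_r\right)^2. \tag{1.2}$$

For Gaussian sampling vectors and $m\ge c_0n\log n$, Candès, Li and Soltanolkotabi [1] proved that, with high probability, a spectral method finds a point within distance $\|x\|/8$ of the solution set, and that gradient descent converges linearly from there. Ma, Liu and Wen [7] replaced the gradient step by an LM step [6, 8]. Their parameter is a large multiple of $\sqrt{f}$ far from the solutions, and equals $\sqrt f$ near them, as in the local theory of [13, 2]. Their main result [7, Theorem 4.1] gives explicit linear and quadratic rates. Its proof combines two covering arguments, bounds on both ends of the spectrum of the Gauss-Newton (GN) matrix, and a modified regularization condition. It also draws on the Hessian concentration and the regularity estimates of [1].

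Other work concerns the undamped GN method. Gao and Xu [3] treated real signals, using fresh samples in each iteration. Huang [4] treated complex signals without resampling, by a leave-one-out argument that needs $m\ge Cn\log^3n$. Huang and Wang [5] analyzed coded diffraction patterns by separating the measurements into good and bad ones and bounding suprema of chaos processes. A common obstacle is that, for sample sizes of order $n\log n$, the sum $\frac1m\sum_r|a_r^*h|^4$ has no dimension-free upper bound over unit vectors $h$.

In this paper, we avoid that obstacle by an exact identity. Let $h$ and $e$ be the errors before and after an LM step from $z$ with parameter $\mu$, and let $B$ be the symmetric bilinear map underlying (1.1). Testing the LM equation against $2e-h$ gives

$$\|B(z,4e-h)-B(h,h)\|^2+\mu\|4e-3h\|^2=\|B(x,h)\|^2+\mu\|h\|^2. \tag{1.3}$$

The troublesome term $B(h,h)$ occurs only inside a square on the left, where a lower bound is enough. The right side is controlled by the fixed matrix $\frac1m\sum_ry_ra_ra_r^*$. Contraction for every $\mu\ge0$ follows in a few lines, so neither a regularization condition nor an upper bound on the GN matrix is needed. Testing against $e$ gives the quadratic rate.

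The probabilistic estimates we use are of a known kind; compare [1] and [12, Lemmas 6.3 and 6.4]. McRae [9] showed that a lower isometry bound and an upper bound on the same fixed matrix suffice to analyze the critical points of (1.2), and one-sided bounds for nonnegative sums are used in [10]. We nevertheless prove these estimates in full. Our quadratic estimate is a version of the usual local argument [13, 2, 7], and (1.3) may be viewed as a finite-step counterpart of the completion of squares in the curvature estimate of [1]. We have not found (1.3) in the literature.

Section 2 describes the model and the method. Section 3 proves the convergence theorem and explains why its statement in [7] needs a correction for small $\|x\|$. Section 4 treats other regularization parameters. Statements and numbering from [7] refer to its preprint version.

## 2. Preliminary.

### 2.1. Problem Statement.

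We work with the Gaussian model.

**ASSUMPTION 2.1.** *The vector $x\in\mathbb C^n\setminus\{0\}$ is fixed and $n\ge3$. The vectors $a_r\sim\mathcal N(0,I/2)+i\mathcal N(0,I/2)$ are independent, and the observations are given by (1.1) without noise.*

Nothing is lost by taking $n\ge3$, since the probability bound of [7] is negative for $n\le2$. The bound $\|a_r\|^2\le6n$, which [7] includes in its assumption, will be part of our high-probability event.

Let $\mathbf{dist}(z,x)=\min_\phi\|z-e^{i\phi}x\|$. Define the symmetric, real-bilinear map

$$B(u,v)=\sqrt{2/m}\,\big(\operatorname{Re}(u^*a_ra_r^*v)\big)_{r=1}^m\in\mathbb R^m,\qquad u,v\in\mathbb C^n.$$

Then

$$2\sqrt{f(z)}=\|B(z,z)-B(x,x)\|. \tag{2.1}$$

### 2.2. The Modified LM Method.

In [7], the LM direction $s$ at $z$ is defined by a linear system for the pair $(s,\bar s)$. The two block rows of that system are conjugate, and the first one reads

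$$\frac1m\sum_{r=1}^m\Big(|a_r^*z|^2-y_r+2\operatorname{Re}(z^*a_ra_r^*s)\Big)a_ra_r^*z+\mu s=0. \tag{2.2}$$

This is the normal equation of a regularized linear least squares problem over the reals. For $\mu>0$ it has a unique solution. For $\mu=0$ we take the solution of least norm.

The method sets $z_{k+1}=z_k+s_k$, where $s_k$ solves (2.2) with $z=z_k$ and $\mu=\mu_k$. The rule of [7] is

$$\mu_k=\begin{cases}70000\,n\sqrt{nf(z_k)}, & \text{if } f(z_k)\ge\frac{1}{900n}\|z_k\|^2;\\[2pt] \sqrt{f(z_k)}, & \text{otherwise.}\end{cases} \tag{2.3}$$

The iteration stops if $f(z_k)=0$, and all estimates below concern the steps actually taken.

We need two consequences of (2.2). First, multiplying by $2v^*$ and taking real parts gives

$$\big\langle B(z,z)-B(x,x)+2B(z,s),\,B(z,v)\big\rangle+2\mu\operatorname{Re}(v^*s)=0\quad\text{for all }v\in\mathbb C^n. \tag{2.4}$$

Second, $z^*s$ is real. For $\mu>0$, this follows on multiplying (2.2) by $z^*$. For $\mu=0$, adding a real multiple of $iz$ to $s$ preserves (2.2), so the solution of least norm satisfies $\operatorname{Re}((iz)^*s)=0$.

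## 3. Analysis of the Exact LM Method.

The main theorem is the following.

**THEOREM 3.1.** *Suppose that Assumption 2.1 holds and $m\ge c_0n\log n$, where $c_0$ is a sufficiently large absolute constant. With probability at least $1-3e^{-n}-1/n^2-me^{-1.5n}$, the following statements hold for every $z_0$ with $\mathbf{dist}(z_0,x)\le\|x\|/8$ and the sequence $\{z_k\}$ generated by (2.2) and (2.3).*

*1. The distances $\mathbf{dist}(z_k,x)$ decrease to zero at least linearly. There is an integer $l$ such that, for all $k\ge l$, we have $f(z_k)<\frac1{900n}\|z_k\|^2$ and*

$$\mathbf{dist}(z_{k+1},x)<c_2\,\mathbf{dist}(z_k,x)^2,\qquad c_2:=\frac{4.28+5.56\sqrt n}{\|x\|}. \tag{3.1}$$

*2. If $\|x\|\ge1$, then $l$ can be any index with $f(z_l)<\frac1{900n}\|z_l\|^2$, and for all $k\ge0$,*

$$\mathbf{dist}(z_{k+1},x)<c_1\,\mathbf{dist}(z_k,x),\qquad c_1:=\begin{cases}1-\frac{\|x\|}{4\mu_k}, & \text{if } f(z_k)\ge\frac1{900n}\|z_k\|^2;\\[4pt] \frac{4.28+5.56\sqrt n}{9.89\sqrt n}, & \text{otherwise.}\end{cases} \tag{3.2}$$

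*3. Statements 1 and 2 hold for every $x\neq0$ if the threshold $\frac1{900n}\|z_k\|^2$ is multiplied by $\|x\|^2$ throughout, including in (2.3), and the first value of $c_1$ is replaced by $1-\frac{\|x\|^2}{4\mu_k}$.*

The rule (2.3), the radius, the sample size and the constants $c_1,c_2$ are those of [7, Theorem 4.1]. The failure probability is smaller than the bound $15e^{-\gamma n}+8/n^2+me^{-1.5n}$ given there, with $\gamma=1$.

There is one departure from [7], where (3.2) is asserted for all $x$. The argument there treats $\|x\|=1$ and then rescales. Since $f$ has degree four and $\mu_k$ has degree two, rescaling actually produces statement 3. Section 3.3 shows that (3.2) without this correction is false for small $\|x\|$.

### 3.1. Lemmas for the Proof.

The first lemma contains all the probability in this paper.

**LEMMA 3.2.** *Under the hypotheses of Theorem 3.1, there is an event of the probability stated there on which $\max_r\|a_r\|^2\le6n$ and*

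$$\frac1m\sum_{r=1}^m(a_r^*Ma_r)^2\ge0.99\|M\|_F^2\quad\text{for all Hermitian }M\text{ of rank at most }3, \tag{3.3}$$

$$\frac1m\sum_{r=1}^my_r|a_r^*v|^2\le2.02\|x\|^2\|v\|^2,\qquad\frac1m\sum_{r=1}^m|a_r^*v|^2\le1.01\|v\|^2\quad\text{for all }v\in\mathbb C^n. \tag{3.4}$$

*Proof.* We may take $\|x\|=1$. Below, $c$ and $C$ are positive absolute constants. For orthonormal vectors $u_j$, the variables $|a_r^*u_j|^2$ are independent standard exponentials. In particular, $\mathbb P(\|a_r\|^2>6n)\le e^{-3n}\,\mathbb Ee^{\|a_r\|^2/2}=2^ne^{-3n}\le e^{-1.5n}$.

We use two standard tools. By comparing volumes, any subset of the unit ball of $\mathbb R^N$ contains an $\epsilon$-net of size at most $(3/\epsilon)^N$ for $\epsilon\le1$. Next, let $X_r$ be i.i.d. with $\mathbb EX_r\le b$ and $\mathbb E[X_r^2\max(1,e^{\lambda X_r})]\le360$, where $0<\lambda\le10^{-6}$. Since $e^t\le1+t+t^2\max(1,e^t)$, we have $\mathbb Ee^{\lambda X_r}\le e^{\lambda b+360\lambda^2}$, and Markov's inequality gives

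$$\mathbb P\Big(\frac1m\sum_{r=1}^mX_r\ge b+0.005\Big)\le e^{-\lambda m/250}. \tag{3.5}$$

1) It suffices to prove (3.3) for $M=\sum_{j=1}^3t_ju_ju_j^*$ with orthonormal $u_j$ and $\sum_jt_j^2=1$. Then $a_r^*Ma_r$ has variance $1$, and its absolute value is at most a sum of three independent exponentials, whose fourth moment is $360$. Apply (3.5) with $X_r=-(a_r^*Ma_r)^2$, $b=-1$ and $\lambda=10^{-6}$. For fixed $M$, the left side of (3.3) is at least $0.995$, except with probability $e^{-cm}$.

The matrix $M$ is a $C$-Lipschitz function of $(t,u_1,u_2,u_3)$, which lies in a ball of radius $2$ in $\mathbb R^{6n+3}$. Hence these matrices have a $(10^{-4}/n)$-net in the Frobenius norm of size at most $(Cn)^{6n+3}$. For large $c_0$, the bound $0.995$ holds on the whole net except with probability $(Cn)^{6n+3}e^{-cm}\le e^{-n}$. When $\max_r\|a_r\|^2\le6n$, moving $M$ to the net changes each $a_r^*Ma_r$ by at most $0.0006$. Since $(\sqrt{0.995}-0.0006)^2>0.99$, (3.3) follows.

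2) Put $T=3\log m$. Except with probability $me^{-T}\le1/n^2$, all $y_r$ are at most $T$. Let the weights be either $w_r=\min(y_r,T)$ or $w_r=2$. It suffices to show in both cases that $W=\frac1m\sum_rw_ra_ra_r^*$ has norm at most $2.02$, except with probability $e^{-n}$.

Fix a unit vector $v$, and put $\xi_r=|a_r^*v|^2$, $X_r=w_r\xi_r$ and $\lambda=10^{-6}/T$. In both cases $w_r\le T$ and $\mathbb Ew_r^4\le24$. Also $\mathbb EX_r\le2$, by Cauchy-Schwarz in the first case, and

$$\mathbb E\big[X_r^2e^{\lambda X_r}\big]\le\big(\mathbb Ew_r^4\big)^{1/2}\big(\mathbb E\,\xi_r^4e^{\xi_r/2}\big)^{1/2}\le(24\cdot768)^{1/2}<360.$$

By (3.5), $v^*Wv\le2.005$ on a $10^{-3}$-net of the unit sphere, except with probability $3000^{2n}e^{-cm/\log m}$. This is at most $e^{-n}$ for large $c_0$, because $m/\log m\ge c_0n/(2+\log c_0)$. Passing from the net to the sphere gives $\|W^{1/2}\|\le\sqrt{2.005}+10^{-3}\|W^{1/2}\|$, so $\|W\|\le2.02$. □

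From now on we work on the event of Lemma 3.2, and all arguments are deterministic.

**LEMMA 3.3.** *For all $u,v,w\in\mathbb C^n$ with $u^*v$ real,*

$$\|B(u,v)-B(w,w)\|\ge0.99\big(\|u\|\|v\|-\|w\|^2\big). \tag{3.6}$$

*For all $w\in\mathbb C^n$,*

$$\|B(x,w)\|\le2.01\|x\|\|w\|,\qquad\|B(w,w)\|\le3.5\sqrt n\,\|w\|^2. \tag{3.7}$$

*Proof.* The extreme eigenvalues of $N=\frac12(uv^*+vu^*)$ are $\frac12(u^*v\pm\|u\|\|v\|)$. Passing to $M=N-ww^*$ lowers each of them by an amount between $0$ and $\|w\|^2$. Hence

$$\|u\|\|v\|-\|w\|^2\le\lambda_{\max}(M)-\lambda_{\min}(M)\le\sqrt2\,\|M\|_F.$$

The entries of $B(u,v)-B(w,w)$ are $\sqrt{2/m}\,a_r^*Ma_r$, so (3.3) gives (3.6). The bounds (3.7) follow from (3.4), since $\operatorname{Re}(x^*a_ra_r^*w)^2\le y_r|a_r^*w|^2$ and $|a_r^*w|^4\le6n\|w\|^2|a_r^*w|^2$. □

The last lemma describes one LM step with an arbitrary parameter.

**LEMMA 3.4.** *Let $\rho=\|x\|$, $d=\mathbf{dist}(z,x)\le\rho/8$ and $\mu\ge0$. Let $s$ be the LM direction at $z$, and put $d_+=\mathbf{dist}(z+s,x)$. Then we have:*

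*1. Error bound:*

$$0.9\|z\|\,d\le\sqrt{f(z)}\le\big(2.01\rho+1.75\sqrt n\,d\big)\,d; \tag{3.8}$$

*2. Contraction:*

$$d_+\le\Big(1-\frac{\rho^2}{3.9\mu+9\rho^2}\Big)d; \tag{3.9}$$

*3. Second-order estimate:*

$$d_+\le\frac{2.1\sqrt n}{\rho}\,d^2+\frac{1.44\,\mu}{\rho^2}\,d. \tag{3.10}$$

*Proof.* Dividing $x,z,s$ by $\rho$ and $\mu$ by $\rho^2$ preserves (2.2) and all three claims, so let $\rho=1$. If $d=0$, then $f(z)=0$ and $s=0$, so let $d>0$. Choose the phase of $x$ so that $z^*x\ge0$, and put

$$h=z-x,\qquad e=h+s.$$

Then $\|h\|=d$, $d_+\le\|e\|$ and $\|z\|\ge7/8$. Both $z^*h$ and $z^*e$ are real.

1) By bilinearity,

$$B(z,z)-B(x,x)=B(z,2h)-B(h,h)=2B(x,h)+B(h,h).$$

Apply (3.6) to the middle expression, using $d\le\|z\|/7$, and apply (3.7) to the last one. In view of (2.1), this proves (3.8).

2) With $R=2B(z,e)-B(h,h)$, equation (2.4) becomes

$$\langle R,B(z,v)\rangle+2\mu\operatorname{Re}(v^*s)=0. \tag{3.11}$$

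Take $v=2e-h$. Then

$$\begin{aligned}R+B(z,v)&=B(z,4e-h)-B(h,h), & v+2s&=4e-3h,\\ R-B(z,v)&=B(x,h), & v-2s&=h.\end{aligned}$$

Multiply (3.11) by $4$ and apply $4\langle p,q\rangle=\|p+q\|^2-\|p-q\|^2$ to both terms. The result is the identity (1.3):

$$\|B(z,4e-h)-B(h,h)\|^2+\mu\|4e-3h\|^2=\|B(x,h)\|^2+\mu d^2.$$

Define $\tau\in\mathbb R$ by $\|e\|=(1-\tau)d$. The triangle inequality gives $\|4e-3h\|^2\ge(1-4\tau)^2d^2\ge(1-8\tau)d^2$ and $\|4e-h\|\ge(3-4\tau)d$. Hence, by (3.6),

$$\|B(z,4e-h)-B(h,h)\|\ge0.99\Big(\frac78(3-4\tau)-\frac18\Big)d=0.495\,(5-7\tau)\,d.$$

The square of this norm is therefore at least $0.245(25-70\tau)d^2$; this is trivially so if $25-70\tau\le0$. Insert these bounds and (3.7) into the identity, and divide by $d^2$:

$$0.245\,(25-70\tau)\le2.01^2+8\mu\tau.$$

Thus $\tau\ge2.08/(8\mu+17.15)\ge1/(3.9\mu+9)$, which proves (3.9).

3) Take $v=e$ in (3.11), and put $\beta=\|B(z,e)\|$. Since $s=e-h$, Cauchy-Schwarz and (3.7) give

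$$\beta^2\le1.75\sqrt n\,d^2\beta+\mu d\|e\|.$$

By (3.6) with $w=0$, we have $\|e\|\le1.2\beta$. Hence $\beta\le1.75\sqrt n\,d^2+1.2\mu d$, and (3.10) follows. □

### 3.2. Proof of Theorem 3.1.

Write $\rho=\|x\|$ and $d_k=\mathbf{dist}(z_k,x)$. By (3.9) and induction, $d_k\le\rho/8$ and $\|z_k\|\ge7\rho/8$ for all $k$. So Lemma 3.4 applies at every step. By (3.8),

$$\sqrt{f(z_k)}\le(2.01+0.22\sqrt n)\,\rho\,d_k. \tag{3.12}$$

Whenever $\mu_k=\sqrt{f(z_k)}$, inserting this into (3.10) gives

$$d_{k+1}\le\frac{2.9+2.5\sqrt n}{\rho}\,d_k^2<c_2d_k^2. \tag{3.13}$$

1) By (3.12), the parameters $\mu_k$ are bounded. Hence (3.9) shows that $d_k\to0$ at least linearly, and so $f(z_k)\to0$. Since $\|z_k\|\ge7\rho/8$, the second case of (2.3) applies from some index $l$ on. Then (3.13) gives (3.1).

2) Let $\rho\ge1$. In the first case of (2.3), $\mu_k\ge70000n\|z_k\|/30>90\rho$. Hence $3.9\mu_k+9\rho^2<4\rho\mu_k$, and (3.9) gives (3.2).

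In the second case, (3.8) gives $d_k<1/(27\sqrt n)$. By (3.13), $d_{k+1}\le5.4\sqrt n\,d_k^2<d_k/5$, which gives (3.2) because $c_1>1/2$. Moreover, $d_{k+1}<1/(135\sqrt n)$, so (3.8) yields

$$\sqrt{f(z_{k+1})}\le\frac{2.01\rho+1.75/135}{135\sqrt n}<\frac{\rho}{60\sqrt n}<\frac{\|z_{k+1}\|}{30\sqrt n}.$$

Thus the second case of (2.3), once reached, applies at every later step.

3) With the modified threshold, the points $z_k/\rho$ are the iterates of (2.2) and (2.3) for the unit signal $x/\rho$, with objective values $f(z_k)/\rho^4$ and parameters $\mu_k/\rho^2$. The event of Lemma 3.2 is the same for $x$ and $x/\rho$. Statements 1 and 2 for $x/\rho$ therefore give statement 3. □

### 3.3. Signals of Small Norm.

We now show that the hypothesis on $\|x\|$ in statement 2 cannot simply be dropped.

**PROPOSITION 3.5.** *Let $\|x\|\le1/16$, $\sqrt n\,\|x\|\ge0.3$ and $z_0=7x/8$. On the event of Lemma 3.2, the method (2.2), (2.3) violates (3.2) at $k=0$.*

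*Proof.* Here $d_0=\rho/8>1/(27\sqrt n)$, so by (3.8) the first case of (2.3) applies. With $h=z_0-x$, we have $B(z_0,z_0)-B(x,x)=\frac{15}8B(x,h)$. Taking $v=s_0$ in (2.4) and using (3.7) gives

$$2\mu_0\|s_0\|^2\le\frac{15}8\|B(x,h)\|\cdot\frac78\|B(x,s_0)\|\le7\rho^2d_0\|s_0\|.$$

Hence $\|s_0\|<4\rho^2d_0/\mu_0\le\rho d_0/(4\mu_0)$, and $d_1\ge d_0-\|s_0\|>c_1d_0$. □

For $m=\lceil c_0n\log n\rceil$, the probability of this event tends to one as $n\to\infty$. So no choice of a large $c_0$ and of $\gamma>0$ makes (3.2) valid for all $x$.

## 4. Extensions to Other Regularization Parameters.

The experiments in [7] use $\mu_k=\sqrt{f(z_k)}$ at every step, and [7, Section 8] asks whether convergence can be proved for a choice simpler than (2.3). Lemma 3.4 answers this for the Gaussian model with exact steps.

**THEOREM 4.1.** *Under the hypotheses of Theorem 3.1 and on the same event, let $\mathbf{dist}(z_0,x)\le\|x\|/8$, let $\{z_k\}$ be generated by (2.2) with parameters $\mu_k\ge0$, and put $d_k=\mathbf{dist}(z_k,x)$.*

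*1. If $\{\mu_k\}$ is bounded, then $d_k\to0$ at least linearly.*

*2. If $\mu_k=\sqrt{f(z_k)}$ for all $k$, then (3.1) holds for all $k\ge0$, and $d_{k+1}\le\big(1-\frac1{10+\sqrt n/9}\big)d_k$.*

*3. If $\mu_k=0$ for all $k$, which is the minimum-norm GN method, then $d_{k+1}\le\min\big\{\frac89,\ \frac{2.1\sqrt n}{\|x\|}d_k\big\}\,d_k$.*

*Proof.* By (3.9), $d_k\le\rho/8$ for all $k$. Statements 1 and 3 are then immediate from (3.9) and (3.10). In statement 2, (3.13) gives (3.1), and (3.12) gives $3.9\mu_k\le(1+\sqrt n/9)\rho^2$, which we insert into (3.9). □

Compared with [4], statement 3 needs fewer samples and allows any starting point in the neighborhood. It does not recover the dimension-free recursion $d_{k+1}\le2d_k^2/\|x\|+\epsilon_0d_k$, with small $\epsilon_0>0$, that is proved there for the spectral initialization.

## 5. Conclusion and future work.

For the noiseless Gaussian model, the convergence of the exact LM method follows from Lemma 3.2 and two choices of a test vector in the LM equation. The large parameter in (2.3) is not needed for convergence.

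We have not treated the inexact method or the coded diffraction model of [7], and we have not decided whether the uncorrected factor (3.2) holds throughout $1/16<\|x\|<1$. The identity (1.3) is valid for arbitrary sampling vectors, so it may be useful for other measurement models in which an analogue of Lemma 3.3 is available.
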